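\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\let\leq\leqslant
\let\geq\geqslant

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textit{Is a Tangent Line Enough?} Guessing Moments vs. Rényi Entropy on a Finite Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Béguinot and Rioul determined the least $\rho$th guessing moment of a finite-valued secret with a given Rényi-Arimoto conditional $\alpha$-entropy, for $\rho>0$, $0<\alpha<\infty$ and arbitrary side information. Their proof rests on a generalized Gibbs inequality. We give a short, self-contained proof of the same theorem from the fact that a concave function of one variable lies below its tangents. Once all posterior distributions are rescaled to a common $\alpha$-norm, one summation and one expectation give the bound, for $\alpha<1$ and $\alpha>1$ together. The argument also yields the optimal lower bound for finite negative orders $\alpha$.
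\end{abstract}

\section{Introduction}

The \emph{guessing moment} $G_\rho(X|Y)$~\cite{massey,arikan} measures the work of an attacker who observes some leakage $Y$ and then tries the candidates for a secret $X\in\{1,\ldots,M\}$ from the most to the least likely. It is a standard figure of merit in side-channel analysis~\cite{standaert}. The leakage itself is more conveniently measured by the \emph{Rényi-Arimoto entropy} $H_\alpha(X|Y)$~\cite{arimoto,fehr}. An evaluator therefore needs to know how small $G_\rho(X|Y)$ can be when $H_\alpha(X|Y)$ is given.

Lower bounds go back to Massey~\cite{massey} for $\alpha=\rho=1$ and to Arikan~\cite{arikan} for $\alpha=\frac{1}{1+\rho}$. They were sharpened and extended by Sason and Verdú~\cite{sason} and by Rioul~\cite{variations}. Without side information, the question is one of maximizing Rényi entropy under a moment constraint, as noted in~\cite[Remark~9]{sason}. Béguinot and Rioul~\cite[Thm.~3]{BR} gave the exact answer, with side information, as a parametric curve.

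Theirs is the only proof of the full statement that we know of. It starts from a Gibbs inequality for Rényi entropies~\cite[Prop.~8]{transport}, which is Hölder's inequality for $\alpha>1$ and the reverse Hölder inequality for $\alpha<1$, expressed through escort distributions. This is turned into a linear bound whose direction depends on $\alpha$. The curve is then computed from the equality case, once for each range of $\alpha$.

For unconditional maximum entropy problems a more elementary tool is known: the tangent-line (Bregman divergence) argument, used for Rényi entropy by Costa, Hero and Vignat~\cite{costa} and by Bercher~\cite[App.~A]{bercher}. It does not apply directly here. It controls the $\alpha$th power of the $\alpha$-norm of a posterior distribution, whereas Arimoto's entropy averages the norm itself.

In this paper, we remove this mismatch by \emph{rescaling all posteriors to the same $\alpha$-norm}. The nonlinear side of the tangent inequality then sums to a constant, and only a linear expression is left to average. This proves the theorem of~\cite{BR} for all finite $M$, $\rho>0$ and $0<\alpha<\infty$, without invoking the inequalities of Gibbs, Hölder or Minkowski, or the fact that conditioning reduces entropy. The curves and the extremal distributions are those of~\cite{BR}; our contribution is the shorter argument. We also treat finite $\alpha<0$, an extension suggested in~\cite{BR}.

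\section{Notations}

Fix $M\geq2$ and $\rho>0$. Sums run over $i=1,\ldots,M$, and $x_+=\max(x,0)$. Logarithms are natural; another base only rescales the entropies. For $\alpha\neq1$ let $\alpha'\triangleq\frac{\alpha}{\alpha-1}$, so that $\alpha'-1=\frac{1}{\alpha-1}$, and let $\|p\|_\alpha\triangleq(\sum_i p_i^\alpha)^{1/\alpha}$.

The leakage $Y$ is any random variable. Let $P_1\geq\cdots\geq P_M$ be the posterior probabilities $p_{X|Y}(\cdot|Y)$ in nonincreasing order. In terms of the random pmf $P=(P_1,\ldots,P_M)$,
\begin{align}
G_\rho(X|Y)&=\E\sum\nolimits_i i^\rho P_i,\\
H_\alpha(X|Y)&=-\alpha'\log K,\qquad K\triangleq\E\|P\|_\alpha,\label{eq:H}
\end{align}
and $H_1(X|Y)=H(X|Y)=-\E\sum_i P_i\log P_i$. When $P$ is a fixed nonincreasing pmf $q$, we write $G_\rho(q)$ and $H_\alpha(q)$. Every such $q$ occurs, even for a uniform secret: take $Y=X+Z \bmod M$, with $Z\sim q$ independent of $X$.

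For $\alpha>0$, we call a curve $(h_\gamma,g_\gamma)$ the \emph{optimal lower bound} if it has the following two properties.
\begin{itemize}
\item \emph{Attainability:} each $(h_\gamma,g_\gamma)$ equals $(H_\alpha(q),G_\rho(q))$ for some $q$, and $h_\gamma$ takes every value in $(0,\log M)$.
\item \emph{Converse:} for every $(X,Y)$ and every $\gamma$,
\[
H_\alpha(X|Y)\geq h_\gamma\ \Longrightarrow\ G_\rho(X|Y)\geq g_\gamma .
\]
\end{itemize}
The two extreme entropies leave nothing to optimize. Entropy $0$ forces $P=(1,0,\ldots,0)$ almost surely, and entropy $\log M$ forces $P$ to be uniform. These two pmfs give the endpoints of the curves in Theorems~\ref{th:shannon} and~\ref{th:main}.

\section{Optimal Lower Bounds from Tangent Lines}

\subsection{$G_\rho(X|Y)$ vs. $H(X|Y)$}

We begin with Shannon's entropy, where the argument is classical and no rescaling is needed.

\begin{theorem}[{\cite[Thms.~1 and~2]{BR}}]\label{th:shannon}
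For $\alpha=1$, the optimal lower bound is the curve
\begin{equation}
\begin{cases}
g_\gamma=A^{-1}\sum_i i^\rho\gamma^{i^\rho}\\
h_\gamma=\log A-g_\gamma\log\gamma
\end{cases}
\end{equation}
where $\gamma\in(0,1)$ and $A=\sum_i\gamma^{i^\rho}$.
\end{theorem}

\begin{IEEEproof}
The nonincreasing pmf $q_i=\gamma^{i^\rho}/A$ attains $(h_\gamma,g_\gamma)$. It moves continuously from $(1,0,\ldots,0)$ to the uniform pmf as $\gamma$ goes from $0$ to $1$.

The concave function $f(u)=-u\log u$ has slope $a+bi^\rho$ at $q_i$, where $a=\log A-1$ and $b=-\log\gamma>0$. Hence $f(P_i)-f(q_i)\leq(a+bi^\rho)(P_i-q_i)$. Summing over $i$ and taking expectations gives $H(X|Y)-h_\gamma\leq b\,(G_\rho(X|Y)-g_\gamma)$.
\end{IEEEproof}

\begin{example}[Guessing Entropy]
For $\rho=1$ and $\gamma=e^{-2\mu}$,
\[
A=\gamma\frac{1-\gamma^M}{1-\gamma}=e^{-(M+1)\mu}\,\frac{\sinh M\mu}{\sinh\mu}.
\]
Since $g_\gamma=\gamma\frac{d}{d\gamma}\log A$, we get the closed forms of~\cite[Thm.~1]{BR}:
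\begin{align*}
g_\gamma&=\tfrac{1}{1-\gamma}-\tfrac{M\gamma^M}{1-\gamma^M},\\
\tfrac{M+1}{2}-g_\gamma&=\tfrac12(M\coth M\mu-\coth\mu),\\
\log M-h_\gamma&=\log\tfrac{M\sinh\mu}{\sinh M\mu}+2\mu\bigl(\tfrac{M+1}{2}-g_\gamma\bigr).
\end{align*}
\end{example}

\subsection{$G_\rho(X|Y)$ vs. $H_\alpha(X|Y)$}

We now turn to the main theorem. Its two ranges of $\alpha$ can be stated together using the affine function
\begin{equation}\label{eq:ell}
\ell(t)\triangleq
\begin{cases}
1-\gamma+\gamma t,\quad \gamma\in(0,\infty),&\text{if }\alpha<1,\\
1-\gamma t,\quad \gamma\in(0,1),&\text{if }\alpha>1,
\end{cases}
\end{equation}
and the positive sums
\begin{equation}
A\triangleq\sum\nolimits_i\ell(i^\rho)_+^{\alpha'-1},\qquad
B\triangleq\sum\nolimits_i\ell(i^\rho)_+^{\alpha'}.
\end{equation}
For $\alpha<1$ we have $\ell(i^\rho)\geq1$, so the positive part has no effect.

\begin{theorem}[{\cite[Thm.~3]{BR}}]\label{th:main}
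For $\alpha\in(0,1)\cup(1,\infty)$, the optimal lower bound is the curve defined by
\begin{equation}\label{eq:curve}
\begin{cases}
\ell(g_\gamma)=B/A\\
h_\gamma=\alpha'\log A+(1-\alpha')\log B.
\end{cases}
\end{equation}
Explicitly, $g_\gamma=1+\gamma^{-1}(B/A-1)$ if $\alpha<1$, and $g_\gamma=\gamma^{-1}(1-B/A)$ if $\alpha>1$.
\end{theorem}

\begin{IEEEproof}
\emph{Attainability.} The pmf $q_i=\ell(i^\rho)_+^{\alpha'-1}/A$ is nonincreasing. Since $\ell$ is affine and $\alpha(\alpha'-1)=\alpha'$,
\[
\ell(G_\rho(q))=\sum\nolimits_i q_i\,\ell(i^\rho)=\frac BA,
\qquad
\sum\nolimits_i q_i^\alpha=\frac{B}{A^\alpha}.
\]
Thus $G_\rho(q)=g_\gamma$ and $H_\alpha(q)=h_\gamma$. As $\gamma$ runs through its interval, $q$ moves continuously from the uniform pmf to $(1,0,\ldots,0)$, so $h_\gamma$ takes every value in $(0,\log M)$.

\emph{Converse.} The function $f(u)=\frac{u^\alpha}{1-\alpha}$ is concave on $[0,\infty)$, with $f'(u)=-\alpha'u^{\alpha-1}$. Write $-\alpha'A^{1-\alpha}\ell(t)=a+bt$, and note that $b=|\alpha'|A^{1-\alpha}\gamma>0$. Then
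\begin{equation}\label{eq:tangent}
f(u)-f(q_i)\leq(a+bi^\rho)(u-q_i)\qquad(u\geq0).
\end{equation}
Indeed, if $q_i>0$ then $a+bi^\rho=f'(q_i)$, and this is the tangent inequality. If $q_i=0$ then $\alpha>1$ and $\ell(i^\rho)\leq0$, so the left side is $\leq0$ and the right side is $\geq0$.

Now let $T=\|P\|_\alpha/K$. Then $T>0$, $\E T=1$, and $\|P/T\|_\alpha=K$ whatever the leakage. Put $u=P_i/T$ in~\eqref{eq:tangent}, sum over $i$, and multiply by $T$:
\begin{equation}\label{eq:sum}
T\bigl(f(K)-f(\|q\|_\alpha)\bigr)\leq\sum\nolimits_i(a+bi^\rho)(P_i-Tq_i).
\end{equation}
On taking expectations, $T$ becomes $1$ and the terms in $a$ cancel. As $K^\alpha=e^{(1-\alpha)H_\alpha(X|Y)}$, we are left with
\begin{equation}\label{eq:final}
\frac{e^{(1-\alpha)H_\alpha(X|Y)}-e^{(1-\alpha)h_\gamma}}{1-\alpha}
\leq b\,\bigl(G_\rho(X|Y)-g_\gamma\bigr).
\end{equation}
The left side has the sign of $H_\alpha(X|Y)-h_\gamma$, which proves the converse.
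\end{IEEEproof}

\begin{remark}[Equality]
Inequality~\eqref{eq:tangent} is strict unless $u=q_i$. If $H_\alpha(X|Y)\geq h_\gamma$ and $G_\rho(X|Y)=g_\gamma$, then~\eqref{eq:final} is an equality, so $P=Tq$ almost surely. Summing the coordinates gives $T=1$. The extremal pairs $(X,Y)$ are therefore exactly those whose posterior is almost surely a permutation of $q$.
\end{remark}

\begin{remark}[Comparison with Earlier Arguments]
The scalar inequality~\eqref{eq:tangent} takes the place of the generalized Gibbs lemma of~\cite{BR}, its escort distributions, its two reformulations and its equality case. The factor $\frac1{1-\alpha}$ makes $f$ concave on both sides of $\alpha=1$, so no inequality changes direction and the curve is computed only once. The form of $q$ is also explained: it makes the slopes $f'(q_i)$ affine in $i^\rho$ on its support.

The rescaling has two classical antecedents. Dividing by a norm before applying a scalar inequality is how Hölder's inequality is usually deduced from Young's. Also, for a uniform secret, $T$ is the density of Sibson's optimal output distribution with respect to the law of $Y$; see~\cite{sibson} and~\cite[Thm.~3.1]{EGI}. Here one factor plays both roles: dividing by $T$ makes the norm constant, and weighting by $T$ restores the guessing moment.
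\end{remark}

\subsection{$G_\rho(X|Y)$ vs. $H_\alpha(X|Y)$ for Negative Orders}

For $\alpha<0$ we keep definition~\eqref{eq:H}, with $\|p\|_\alpha=0$ when some $p_i=0$. (The opposite sign convention is used in~\cite{EVG}.) The entropy now lies in $[\log M,+\infty]$ and is smallest for the uniform pmf, so the hypothesis of the converse is reversed.

\begin{theorem}\label{th:negative}
Let $-\infty<\alpha<0$, and define $(h_\gamma,g_\gamma)$ for $\gamma\in(0,\infty)$ by~\eqref{eq:ell}--\eqref{eq:curve}. Every point of this curve is attained, $h_\gamma$ takes every value in $(\log M,\infty)$, and $H_\alpha(X|Y)\leq h_\gamma$ implies $G_\rho(X|Y)\geq g_\gamma$.
\end{theorem}

\begin{IEEEproof}
Attainability is proved as in Theorem~\ref{th:main}, with the same $q$. Now $h_\gamma\to\infty$ as $\gamma\to\infty$, because $q_M\to0$.

For the converse take $f(u)=-u^\alpha$, which is concave and increasing on $(0,\infty)$. Its slope at $q_i$ is $-\alpha A^{1-\alpha}\ell(i^\rho)$, which is positive and of the form $a+bi^\rho$ with $b>0$. Hence~\eqref{eq:tangent} holds for $u>0$. The hypothesis reads $K\geq\|q\|_\alpha>0$, so $T$ is well defined. Inequality~\eqref{eq:sum} follows as before when $T>0$. It also holds when $T=0$, since the slopes are positive. Taking expectations,
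\[
0\leq f(K)-f(\|q\|_\alpha)\leq b\,\bigl(G_\rho(X|Y)-g_\gamma\bigr),
\]
as required.
\end{IEEEproof}

\section{Conclusion}

On a finite alphabet, for $\rho>0$ and $0<\alpha<\infty$, the optimal lower bound of Béguinot and Rioul follows from one tangent inequality applied to rescaled posteriors. The same computation identifies the extremal leakages and covers finite negative orders. Since the curves are unchanged, the small-leakage expansion and the numerical evaluations in~\cite{BR} apply as they stand.

The converse holds for every prior, and the bound is attained by a uniform secret. We have not addressed the sharper bounds that may hold for a prescribed nonuniform prior or a prescribed noise model.

\end{document}
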